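# What Do Exact Aggregates Buy in Private FL? Tight Bounds for Any Number of Releases

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed-α-NormEC trains smooth non-convex models under client-level differential privacy (DP) without bounded gradients or bounded heterogeneity. Its utility guarantee starts from one average of client updates that is released without noise. We determine the best possible utility when $q$ such releases are allowed, at adaptively chosen points. For $M$ clients, dimension $d$, smoothness $L$ and initial gap $\Delta$, the minimax gradient norm is

$$\Theta\Big(\sqrt{L\Delta}\,\min\{\rho^{1/2}q^{-1/4},\ q^{-1/2}\}\Big),\qquad \rho=\frac{\sqrt{d\log(1/\delta)}}{M\epsilon},$$

provided that $\epsilon\le1$, $\delta\le M^{-2}$, and $d$ and $M\epsilon$ are at least polylogarithmic. The lower bound covers every $(\epsilon,\delta)$-private method, including one whose trusted server reads all losses and has unlimited computation. Restarting Fed-α-NormEC attains it up to a universal constant. For an untrusted server, we determine the rate up to a factor $\log^{1/4}(1/\delta)$.

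## 1 Introduction

Private Federated Learning (FL) limits what the training process reveals about any one client. The usual mechanism bounds each update and adds noise. When client gradients can be arbitrarily large, bounding them distorts their average, and training can stall far from a stationary point.

Error feedback avoids this distortion by transmitting changes in the updates, which smoothness keeps small. Shulgin et al. (2025a) combined it with smoothed normalization in α-NormEC. Shulgin et al. (2025b) added local steps and partial participation, obtaining Fed-α-NormEC. With $\hat B$ clients per round and a constant normalization parameter, their Corollary 1 bounds the gradient norm by

$$\mathcal O\left(\sqrt{L\Delta}\,\Big(\frac{d\hat B\log(1/\delta)}{M^2\epsilon^2}\Big)^{1/4}\right).\tag{1}$$

A method that transmits changes needs a starting value. To obtain (1), each client initializes its memory near its first local update, and the server receives the exact mean of these memories through secure aggregation. Secure aggregation hides the summands, but the sum itself carries no DP guarantee. The method thus uses two resources: a private channel and one exact release.

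This raises the question of how far (1) can be improved, by a better method or by calling the secure aggregator again. Known lower bounds treat the two resources separately. Oracle bounds assume that the method sees only its query answers, while privacy bounds assume that everything it learns is protected.

### 1.1 Contributions

**• The minimax rate for any number of releases.** We prove that $q$ exact releases improve the optimal error by a factor of order $q^{1/4}$, until the private channel stops being useful (Theorem 1). The bounds match in all parameters, including $\log(1/\delta)$.

**• The limits of Fed-α-NormEC.** With one release, (1) at $\hat B=1$ cannot be improved by local steps, client sampling or computation. With no release, every method has worst-case error $\Omega(\sqrt{L\Delta})$.

**• An untrusted server.** The same dependence on $q$ holds for fully interactive locally private protocols (Theorem 2).

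**• A multiscale hard instance.** We arrange hidden vectors in a tree and give the higher ones to fewer clients. A method that skips a subtree must then pay for it in privacy.

## 2 Related Works

**Private stationary points.** For Lipschitz smooth losses, Arora et al. (2023) and Murata and Suzuki (2023) obtain the rate $\tilde{\mathcal O}(\rho^{2/3})$, and Lowy et al. (2024) improve it in some regimes. The lower bound of Arora et al. is linear in $\rho$ and comes from a single mean estimation problem. Our upper bound reuses the periodic refresh found in the first two works and in SPIDER (Fang et al., 2018). Our main contribution is the lower bound.

**Privacy with unprotected information.** Exactly published statistics appear in work on mandated disclosure (Gong and Meng, 2020). In stochastic convex optimization with public samples, Ullah et al. (2024) show that it is optimal either to discard the private data or to treat all data as private. In our problem, the two resources together are polynomially better than either alone. Menart and Nikolov (2025) bound the query complexity of convex optimization through a private oracle. We do not restrict how a method accesses the losses.

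**Oracle lower bounds.** Hiding random directions behind flat thresholds follows Woodworth and Srebro (2016) and Carmon et al. (2020). The latter prove the rate $\sqrt{L\Delta/q}$ in dimension polynomial in $q$. Low dimensions are studied by Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). Our reuse of coordinates across subtrees is modeled on tree pebbling (Paterson and Hewitt, 1970).

**Privacy lower bounds.** We use the fingerprinting method (Bun et al., 2014; Dwork et al., 2015), with the replication idea of Steinke and Ullman (2016) for the factor $\log(1/\delta)$. Placing a large signal on few individuals is standard in heavy-tailed mean estimation, where it also produces the exponent $1/2$ (Barber and Duchi, 2014). For local privacy we use the product form of interactive transcripts, as in Duchi and Rogers (2019).

## 3 Preliminaries

**Notations.** Norms are Euclidean, $e_j$ is a standard basis vector, and $\ell=\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

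**Federated optimization problem.** We seek a point with small $\|\nabla f\|$, where $f=\frac1M\sum_{i=1}^M f_i$ on $\mathbb R^d$ and $x^0=0$.

**Assumption 1.** Each $f_i$ is $L$-smooth and bounded below, and $f(0)-\inf f\le\Delta$.

**Exact releases.** A *request* is a triple $(x,\gamma,T)$ with $0<\gamma\le1/L$ and an integer $T\ge1$. Let $\mathcal T_i(x)$ be the result of $T$ gradient descent (GD) steps on $f_i$ from $x$ with stepsize $\gamma/T$. The *true answer* is

$$\frac1M\sum_{i=1}^M\frac{x-\mathcal T_i(x)}{\gamma}.$$

For $T=1$ it equals $\nabla f(x)$. A *responder* is any deterministic rule that maps the requests made so far to an answer.

**Client-level privacy with releases.** Two tuples of $L$-smooth, lower-bounded losses are neighbors if they differ in one client.

**Definition 1.** A *method with $q$ releases* reads $(f_1,\dots,f_M)$, makes at most $q$ adaptive requests, and outputs $\hat x$. It is *private* if, for every fixed responder, its requests and output are jointly $(\epsilon,\delta)$-DP. That is, $\Pr(S)\le e^\epsilon\Pr'(S)+\delta$ for every event $S$ and the laws $\Pr,\Pr'$ on any two neighbors.

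The answers are therefore the only unprotected information. Let $\mathcal E_q$ be the infimum, over private methods with $q$ releases, of the worst-case value of $\mathbb E\|\nabla f(\hat x)\|$ under Assumption 1 and true answers.

A method is *locally private* if it is a finite interactive protocol with the following properties. The server holds no data, each client uses only its own loss and independent coins, and the whole transcript is $(\epsilon,\delta)$-DP for every fixed responder. Let $\mathcal E_q^{\rm loc}$ be the corresponding minimax error.

Throughout, $M\ge2$, $0<\epsilon\le1$ and $0<\delta\le M^{-2}$. We write

$$\rho=\frac{\sqrt{d\ell}}{M\epsilon},\qquad \rho_{\rm loc}=\frac{\sqrt d}{\sqrt M\,\epsilon},\qquad \mathsf R_q(\nu)=\min\{\nu^{1/2}q^{-1/4},\,q^{-1/2}\}.$$

## 4 Restarted Fed-α-NormEC

Set $\nu=\rho$ for a trusted server and $\nu=\rho_{\rm loc}\sqrt\ell$ for an untrusted one. If $\nu\sqrt q>1$, run GD with stepsize $1/L$ on the $q$ releases, and return the queried point with the smallest gradient. Otherwise set

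$$n=\Big\lfloor\frac1{\nu\sqrt q}\Big\rfloor,\qquad K=qn,\qquad \eta=\sqrt{\frac{\Delta}{LK}},\qquad \beta=2L\eta .$$

Round $k=0,\dots,K-1$ has four steps.

**1)** If $n$ divides $k$, the server requests $\nabla f(x^k)$ and stores the answer as $\hat v^k$. Each client resets $v_i^k=\nabla f_i(x^k)$.

**2)** Each client computes
$$h_i^k=\frac{\nabla f_i(x^k)-v_i^k}{\beta+\|\nabla f_i(x^k)-v_i^k\|},\qquad v_i^{k+1}=v_i^k+\beta h_i^k .$$

**3)** The server sets $\hat v^{k+1}=\hat v^k+\beta\big(\frac1M\sum_ih_i^k+z^k\big)$, where $z^k\sim\mathcal N(0,16\nu^2K\,I/d)$. If the server is untrusted, $z^k$ is the mean of independent $\mathcal N(0,16K\ell\epsilon^{-2}I)$ vectors added by the clients.

**4)** The server sets $x^{k+1}=x^k-\eta\,\hat v^{k+1}/\|\hat v^{k+1}\|$, with $0/0=0$.

The output is drawn uniformly from $x^0,\dots,x^{K-1}$.

**Comparison to Fed-α-NormEC.** Between restarts, this is Fed-α-NormEC with one local step, full participation and $\alpha=\beta$. A restart erases the accumulated noise, but it does not restore the spent privacy budget.

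## 5 Minimax Results

Our main theorem shows that no method makes better use of the releases.

**Theorem 1 (Trusted server).** There are universal constants $c,C_0>0$ such that, if $q\ge1$ and

$$\min\{d,\,M\epsilon\}\ \ge\ C_0\log^{C_0}(q/\delta),\tag{2}$$

then

$$c\sqrt{L\Delta}\;\mathsf R_q(\rho)\ \le\ \mathcal E_q\ \le\ 30\sqrt{L\Delta}\;\mathsf R_q(\rho).$$

The lower bound holds already for non-negative losses with $f(0)\le\Delta$.

**Discussion on Theorem 1.** Shulgin et al. (2025b) measure heterogeneity by $\Delta^{\inf}=\inf f-\frac1M\sum_i\inf f_i$. Our hard instances have $\Delta^{\inf}\le\Delta$. The lower bound also covers releases of local incremental gradient epochs, since all components of a client can be taken equal. Its proof remains valid if a release lists the $M$ local updates individually.

**Analysis techniques.** A chain of hidden directions, as used in oracle lower bounds, does not suffice on its own. A server that reads the losses can follow the chain internally and publish only its endpoint, so it need not pay for the intermediate links.

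We instead place a random *key* at every non-root node of a tree with $\Theta(q)$ leaves. A point with small gradient must display the keys of all children of the root. A release exposes at most one new leaf for free, and it exposes any other key only after the keys of all its children. Every remaining key must be *bought*, that is, estimated through the private channel.

A key above $N$ leaves acts on a length scale of roughly $N$, so its part of the objective has curvature roughly $1/N$. That part can be assigned to few clients, with large weights, without violating smoothness. High keys are therefore expensive. Fingerprinting shows that all bought keys together cover fewer than $q$ leaves.

### 5.1 Zero or One Release

For $q=1$ and $\rho\le1$, Theorem 1 gives $\mathcal E_1=\Theta(\sqrt{L\Delta\rho})$, which is (1) at $\hat B=1$. The initial release cannot be dropped.

**Proposition 1.** $\mathcal E_0\ge\sqrt{L\Delta}/4$.

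Returning $x^0$ already gives error at most $\sqrt{2L\Delta}$. Hence no fully private method satisfies a bound like (1) under Assumption 1 alone.

### 5.2 Multiple Releases

Within the range (2), and while $q\le\rho^{-2}$, reducing the error by a factor $s$ takes order $s^4$ releases. For example, the rate $\rho^{2/3}$ known for Lipschitz losses requires $\Theta(\rho^{-2/3})$ releases. For $q\ge\rho^{-2}$, GD on the releases alone is optimal.

A method that never reads the losses is private. Take $\epsilon=1$, $\delta=M^{-2}$, $d=M^2$ and $M$ polylogarithmic in $q$. Theorem 1 then gives the lower bound $\Omega(\sqrt{L\Delta/q})$ for randomized methods with $q$ gradient queries, in polylogarithmic dimension.

### 5.3 Extension to an Untrusted Server

**Theorem 2 (Untrusted server).** If $q\ge1$ and (2) holds, then

$$c\sqrt{L\Delta}\;\mathsf R_q(\rho_{\rm loc})\ \le\ \mathcal E_q^{\rm loc}\ \le\ 30\sqrt{L\Delta}\;\mathsf R_q\big(\rho_{\rm loc}\sqrt\ell\big).$$

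The two sides differ by a factor $\mathcal O(\ell^{1/4})$. In particular, (1) at $\hat B=M$ is optimal up to this factor among locally private methods with one release.

## 6 Conclusion

Under smoothness alone, the exact aggregate that initializes Fed-α-NormEC is necessary, and the resulting utility is optimal. Further exact aggregates help by the fourth root of their number, and restarts achieve this gain. The factor $\ell^{1/4}$ for an untrusted server and the corresponding trade-off for convex losses remain open.

## References

- Arora, Bassily, González, Guzmán, Menart, Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- Barber, Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv, 2014.
- Bubeck, Mikulincer. How to trap a gradient flow. COLT, 2020.
- Bun, Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
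- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- Davidson, Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- Duchi, Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
- Dwork, Smith, Steinke, Ullman, Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- Fang, Li, Lin, Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- Gong, Meng. Congenial differential privacy under mandated disclosure. FODS, 2020.
- Hollender, Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.
- Lowy, Ullman, Wright. How to make the gradients small privately. ICML, 2024.
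- Menart, Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- Murata, Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
- Paterson, Hewitt. Comparative schematology. Project MAC Conference on Concurrent Systems and Parallel Computation, 1970.
- Shulgin, Khirirat, Richtárik. Smoothed normalization for efficient distributed private optimization. arXiv:2502.13482, 2025a.
- Shulgin, Malinovsky, Khirirat, Richtárik. First provable guarantees for practical private FL: Beyond restrictive assumptions. arXiv:2512.21521, 2025b.
- Steinke, Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
- Ullah, Menart, Bassily, Guzmán, Arora. Public-data assisted private stochastic optimization: Power and limitations. NeurIPS, 2024.
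- Woodworth, Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Useful Lemmas

We first collect four standard facts.

**Lemma 1.**

(a) Release $K$ adaptively chosen statistics of Euclidean sensitivity $S$, each with $\mathcal N(0,\sigma^2I)$ noise. If $\epsilon\le1\le\ell$ and $\sigma=2S\sqrt{K\ell}/\epsilon$, the result is $(\epsilon,\delta)$-DP (Bun and Steinke, 2016).

(b) If two inputs of an $(\epsilon,\delta)$-DP mechanism differ in $g$ clients, then $\Pr(S)\le e^{g\epsilon}(\Pr'(S)+g\delta)$ for every event $S$.

(c) Let $\xi,\xi^1,\dots,\xi^k$ be independent $\mathcal N(0,I_m/m)$ vectors, let $\|e\|=1$, and let $t\ge0$. Then $\Pr(\langle\xi,e\rangle>t)\le e^{-mt^2/2}$ and $\Pr(|\|\xi\|^2-1|>0.1)\le2e^{-cm}$. With probability at least $1-e^{-m/2}$,
$$\frac1k\sum_i|\langle\xi^i,z\rangle|\le(m^{-1/2}+2k^{-1/2})\|z\|\quad\text{for all }z .$$
The last claim follows from Cauchy–Schwarz and the bound $\sqrt k+2\sqrt m$ on the norm of a standard Gaussian $k\times m$ matrix (Davidson and Szarek, 2001).

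(d) If $f$ is $L$-smooth and $x^+=x-\eta v/\|v\|$, then (Shulgin et al., 2025b, Lemma 4)
$$f(x^+)\le f(x)-\eta\|\nabla f(x)\|+2\eta\|v-\nabla f(x)\|+L\eta^2/2 .$$

## B Upper Bounds and Proposition 1

**Upper bounds in Theorems 1 and 2.** If $\nu\sqrt q>1$, the method does not read the losses, and GD has error at most $\sqrt{2L\Delta/q}$. Suppose that $\nu\sqrt q\le1$.

For a fixed responder, $h_i^k$ depends only on $f_i$ and earlier noisy statistics, and $\|h_i^k\|\le1$. Privacy follows from Lemma 1(a), with $S=2/M$ for a trusted server and $S=2$ for an untrusted one.

Suppose that $r=\|\nabla f_i(x^k)-v_i^k\|\le\beta$, as holds at a restart. Then $\|\nabla f_i(x^k)-v_i^{k+1}\|=r^2/(\beta+r)\le\beta/2$. The next step changes $\nabla f_i$ by at most $L\eta=\beta/2$, so $r\le\beta$ persists.

At most $n$ noise vectors have accumulated since the last restart. Hence
$$\mathbb E\|\hat v^{k+1}-\nabla f(x^k)\|\le\beta/2+4\beta\nu\sqrt{nK}\le9L\eta .$$
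Summing Lemma 1(d) gives
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{K\eta}+18.5L\eta\le20\sqrt{L\Delta/K}.$$
Finally, $K\ge\sqrt q/(2\nu)$. ∎

**Proof of Proposition 1.** Let $G=\sqrt{2L\Delta}$. Take $f_1^\pm(x)=\frac L2\|x\|^2\pm MGx_1$, and $f_i(x)=\frac L2\|x\|^2$ for $i\ge2$. These two inputs are neighbors, and both have gap $\Delta$. The errors on them are at least $Ga$ and $Gb$, where $a=\Pr_+(\hat x_1\ge0)$ and $b=\Pr_-(\hat x_1<0)$. Privacy gives $1-b\le ea+1/4$, so $\max\{a,b\}\ge1/5$. ∎

## C The Hard Instance

We work with $L=1$ and rescale at the end. The symbol $P_a$ denotes a quantity bounded by $Ca^C$, which may change between occurrences. The constant $C_0$ in (2) is chosen last.

### C.1 Construction

**The tree.** Let $H\ge1$ be the largest integer with $((H+1)!)^2\le4q$. Put
$$b_a=(a+1)^2\ \ (1\le a<H),\qquad b_H=\lceil4q/(H!)^2\rceil .$$
Leaves have height $0$ and the root has height $H$. A node $v$ of height $a\ge1$ has children $v1,\dots,vb_a$. There are $Q_a=b_1\cdots b_a$ leaves below it. With $Q_0=1$ and $Q=Q_H$,
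$$(a+1)^2\le b_a\le36a^4,\qquad \sum_a\frac1{b_a}<0.65,\qquad 4q\le Q\le5q .$$
Define
$$D_0=1,\quad D_a=(b_a+4)D_{a-1},\quad r_a=\frac{D_{a-1}}{b_a},\quad m_a=\Big\lfloor\frac d{2b_a^2}\Big\rfloor,\quad n_a=\Big\lceil\frac q{Q_a}\Big\rceil .$$
Then $Q_a\le D_a\le e^{2.6}Q_a\le14Q_a$, and $m_a$ and $n_a$ are non-increasing in $a$. Since $H=\mathcal O(\log 2q)$, condition (2) makes $m_H$ exceed any prescribed polynomial in $\log(q/\delta)$.

**Variables and keys.** Level $a\in\{1,\dots,H\}$ has a *clock* $s_a\in\mathbb R^{b_a}$ and *slots* $y_{a,1},\dots,y_{a,b_a}\in\mathbb R^{m_a}$. Clocks and slots are called *blocks*. The vector $x$ lists the scaled blocks $r_as_a$ and $r_ay_{a,j}$. They fit into $\mathbb R^d$ by (2), and the remaining coordinates are unused.

If $v$ has height $a$, its child $w=vj$ carries a *key* $u_w\in\mathbb R^{m_a}$ of level $a$. There are at most $2Q$ keys. The slot of $w$ is $y_w=y_{a,j}$, so many keys share each slot. The *score* of $w$ is
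$$t_w=2\langle u_w,y_w\rangle-\|y_w\|^2=\|u_w\|^2-\|y_w-u_w\|^2 .$$

**Thresholds.** Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Write $\chi_{[s,s']}(t)=\chi(\frac{t-s}{s'-s})$, and set
$$\kappa=\chi_{[0.5,\,0.6]},\quad\psi=\chi_{[0.4,\,0.7]},\quad\phi=\chi_{[-100,\,1]},\quad\Gamma_j(s)=\prod_{l\ne j}\chi_{[1,2]}(s^{(j)}-s^{(l)}),$$
where $s^{(j)}$ is the $j$th coordinate of $s$. The *switches* $\Gamma_j$ have disjoint closed supports. A key is *held* if $t_w\ge0.6$, that is, if $\kappa(t_w)=1$.

**Rewards.** For $v$ of height $a\ge1$, write $\Gamma_j=\Gamma_j(s_a)$ and
$$I_{v,0}=1,\qquad I_{v,j}=\prod_{l\le j}\kappa(t_{vl}),\qquad A_v=I_{v,b_a}.$$
For a leaf, set $A_v=1$ and $W_v=0$. For the other nodes, define

$$B_{v,j}=D_{a-1}\Gamma_j+r_a\,\phi(-\|s_a-4e_j\|^2)+r_a\Gamma_jA_{vj}\,\phi(t_{vj}),$$

$$E_v=D_{a-1}\Big(1-\sum_j\Gamma_j\Big)+\sum_j\Big[(I_{v,j-1}-I_{v,j})B_{v,j}+I_{v,j}(D_{a-1}+2r_a)+r_a\psi(t_{vj})\Big],$$

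$$W_v=E_v+\sum_j\Gamma_jW_{vj}.$$

These rewards draw the clock to the first child whose key is not held, which switches on that child's subproblem. Once the subproblem is solved, they draw the child's slot to its key.

We have $0\le B_{v,j}\le D_{a-1}+2r_a$. By induction,
$$0\le E_v\le W_v\le D_{a-1}+b_a(D_{a-1}+3r_a)=D_a .$$

Let $G_{\rm root}=1$ and $G_{vj}=G_v\Gamma_j(s_a)$. Near any point, at most one $G_v$ of each height is non-zero. Put
$$V_a=\sum_{v\text{ of height }a}G_vE_v\in[0,D_a],\qquad \Omega=\sum_a\ \sum_{\text{blocks }z\text{ of level }a}r_a(\|z\|-4)_+^2 .$$
The ideal objective is
$$F=\Omega-W_{\rm root}=\Omega-\sum_aV_a .$$
The function $V_a$ involves only the keys of levels $a$ and $a-1$.

**Clients.** For each $a$, a set of $\pi_aM$ clients is *active at level $a$*. These sets are disjoint, and all other clients are *idle*. A client active at level $a$ has a *copy* of each key of levels $a$ and $a-1$. Let $V_a^i$ be $V_a$ evaluated with the copies of client $i$, where any copy of norm above $2$ is replaced by $0$. The losses are
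$$f_i=\lambda\Omega+\frac{\lambda}{\pi_a}(D_a-V_a^i)\quad\text{(active)},\qquad f_i=\lambda\Omega\quad\text{(idle)}.$$
Both lower bounds will use fractions that satisfy, for a parameter $\pi\in(0,1]$,
$$\pi_a\ge\frac{c\,\pi}{b_a^2\sqrt{Q_a}}.\tag{3}$$

### C.2 Key Lemmas

The first lemma shows that the losses are admissible and controls the local runs.

**Lemma 2.** Assume (3), and let $\lambda=c_1\pi$ for a small universal $c_1>0$. Then every $f_i$ is non-negative and $1$-smooth, and $f(0)\le100\lambda q$. During a local run with $\gamma\le1$, a block that starts at $z$ always has the form $\theta z+e$, with $\theta\in[0,1]$ and $\|e\|\le0.01$.

*Proof.* Non-negativity is immediate, and $f(0)\le\lambda\sum_aD_a\le100\lambda q$.

Let $v$ have height $a$. Expand $G_vE_v$ into at most $P_a$ products, with coefficients of size at most $D_a$. Every factor is $[0,1]$-valued and has one of the forms
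$$\chi_{[1,2]}(s^{(j)}-s^{(l)}),\quad\phi(-\|s-4e_j\|^2),\quad\kappa(t_w),\quad\psi(t_w),\quad\phi(t_w).$$
For keys of norm at most $2$, the last three vanish when $\|y_w\|\ge13$. Hence, as a function of $x$, a factor of level $l$ has gradient norm at most $C/r_l$ and Hessian norm at most $C/r_l^2$.

A product has at most $P_l$ factors of level $l$, and none below level $a-1$. Since $r_l\ge Q_l/b_l^2$ and $Q_{l+1}\ge4Q_l$,
$$\sum_{l\ge\max\{1,a-1\}}\frac{P_l}{r_l}\le\frac{P_a}{Q_a}.\tag{4}$$
The product rule now gives $\|\nabla V_a^i\|\le P_a$ and $\|\nabla^2V_a^i\|\le P_a/Q_a$. By (3) and $Q_a\ge4^a$,
$$\frac\lambda{\pi_a}\cdot\frac{P_a}{Q_a}\le\frac{c_1P_a}{\sqrt{Q_a}}\le Cc_1 .$$
Also, $\Omega$ is $C$-smooth because $r_a\ge c$. So $f_i$ is $1$-smooth for small $c_1$.

Consider a GD step of size $h\le1$ and a block $z$ of level $l$. The term $\lambda\Omega$ multiplies $z$ by $1-2h\lambda r_l^{-1}(1-4/\|z\|)_+\in[0,1]$. The other term acts only if $l\ge a-1$. By (4), it adds a vector of norm at most
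$$\frac{h\lambda\|\nabla V_a^i\|}{\pi_ar_l}\le Cc_1h\le0.01h .$$
The stepsizes sum to at most $1$, which proves the last claim. ∎

Next, we show that $F$ has a large gradient until the whole tree is solved.

**Lemma 3.** Suppose that $\|u_w\|^2\in[0.9,1.1]$ for all $w$. If the key of some child of the root is not held at $x$, then $\|\nabla F(x)\|\ge c_0$ for a universal $c_0>0$.

*Proof.* We move one block $z$, of level $a$, at unit speed toward a target of norm at most $4$. This moves $x$ at speed $r_a$, so it suffices to make $F$ decrease at rate $cr_a$.

The distance to the ball of radius $4$ is convex and vanishes at the target. So such a motion never increases $\Omega$, and it decreases $\Omega$ at rate at least $2r_a/9$ if $\|z\|>5$. We therefore need a motion that does not decrease $W_{\rm root}$, and that increases it at rate $cr_a$ when $\|z\|\le5$.

Among the nodes with $G_v=1$ that have a child whose key is not held, choose $v$ of least height $a$. The root is such a node. Let $w=vp$ be the first child of $v$ whose key is not held, so that $I_{v,p-1}=1$.

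Every occurrence of the score of a child of a node $v'$ is multiplied by $G_{v'}$. Hence the slot $y_w$ affects $W_{\rm root}$ only through $t_w$. Moreover, each $E_{v'}$ is non-decreasing in every $B_{v',j}$. It is also non-decreasing in every $I_{v',j}$, by the upper bound on $B_{v',j}$. All these quantities are non-decreasing in the scores. Keeping two of the resulting non-negative terms,
$$\frac{\partial W_{\rm root}}{\partial t_w}\ge r_a\psi'(t_w)+r_a(1-I_{v,p})\Gamma_pA_w\,\phi'(t_w).\tag{5}$$
Moving $y_w$ toward $u_w$ increases $t_w$ at rate $2\|y_w-u_w\|\ge2\sqrt{0.3}>1$.

*Case 1) $0.5<t_w<0.6$.* Here $\psi'(t_w)\ge c$. Move $y_w$ toward $u_w$ and apply (5).

*Case 2) $t_w\le0.5$ and $\Gamma_p=1$.* Then $I_{v,p}=0$ and $G_w=1$. The minimality of $a$ gives $A_w=1$. If $\|y_w\|\le5$, then $t_w\in[-38,0.5]$, where $\phi'\ge c$. Again move $y_w$ toward $u_w$ and apply (5).

*Case 3) $t_w\le0.5$ and $\Gamma_p<1$.* Now $I_{v,j}=1$ for $j<p$ and $I_{v,j}=0$ for $j\ge p$. As a function of $s=s_a$, the reward $W_{\rm root}$ equals a constant plus
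$$\sum_{j\ne p}\Gamma_j\,(W_{vj}-D_{a-1})+\Gamma_p\big(W_w+r_aA_w\phi(t_w)\big)+r_a\phi(-\|s-4e_p\|^2).$$
Move $s$ toward $4e_p$. A difference $s^{(j)}-s^{(l)}$ that lies in $[1,2]$ increases if $j=p$ and decreases otherwise. So $\Gamma_p$ does not decrease, and the other switches do not increase. Since $0\le W_{vj}\le D_{a-1}$, the first two terms do not decrease.

Finally, $\Gamma_p<1$ implies $\|s-4e_p\|>1$. If $\|s\|\le5$, the argument of $\phi$ lies in $[-81,-1]$, so the last term increases at rate at least $cr_a$. ∎

The next lemma shows that noisy copies barely change the gradient, uniformly in $x$.

**Lemma 4.** Suppose that all keys and all copies $u_w+\xi_w^i$ have norm at most $2$. Suppose also that, for each level, each key used there, and all $z$, the mean of $|\langle\xi_w^i,z\rangle|$ over the clients active at that level is at most $\tau\|z\|$. Then $\|\nabla f-\lambda\nabla F\|\le\lambda P_H\tau$ everywhere.

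*Proof.* Fix $x$ and a unit direction $e$, and let $e_w$ be the component of $e$ in the slot of $w$. Consider a factor of level $l$ that involves $u_w$. It vanishes unless $\|y_w\|\le13$. Replacing $u_w$ by a copy changes its value by at most $C|\langle\xi_w^i,y_w\rangle|$. It changes the derivative along $e$ by at most
$$Cr_l^{-1}\big(|\langle\xi_w^i,y_w\rangle|+|\langle\xi_w^i,e_w\rangle|\big).$$
The means of these changes over clients are at most $C\tau$ and $C\tau/r_l$.

In each product from the proof of Lemma 2, replace the at most $P_a$ key-dependent factors one at a time. The product of the other factors is at most $1$, and its gradient has norm at most $P_a/Q_a$ by (4). So the mean derivative of $V_a^i$ along $e$ differs from that of $V_a$ by at most $P_aD_a\tau/Q_a\le P_a\tau$. Sum over $a$. ∎

**The referee.** We now define a responder that records which keys may have been exposed. It has its own copy $u_w^0$ of every key, and it treats the output as a last query. All keys start *closed*. At each query point, it applies three rules in order.

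1. Open every closed key with $\langle u_w^0,y_w\rangle>\|y_w\|/4$. Such a key is *bought*.
2. Open the *addressed* leaf. This leaf is reached from the root by following the largest coordinate of each clock, with ties broken by index.
3. Working upward, open every non-root internal node whose children are all open.

It then answers using the *truncated* losses, in which $\kappa(t_w)$, $\psi(t_w)$ and $\phi(t_w)$ are replaced by $0$ for all closed $w$. Thus it never reads a client's copy of a closed key.

**Lemma 5.** Suppose that, after the three rules are applied, every client copy $u$ of every closed key $w$ satisfies $\langle u,y_w\rangle\le\|y_w\|/2$. Then each client's local run is the same for its true and truncated losses. In particular, the referee gives the true answer.

*Proof.* We may assume $\|u\|\le2$, since the zero vector also satisfies the hypothesis. By Lemma 2, along the true run the slot has the form $y'=\theta y_w+e$. Therefore $\langle u,y'\rangle\le\|y'\|/2+0.025$, and the score is at most
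$$\|y'\|-\|y'\|^2+0.05\le0.3 .$$
So $\kappa(t_w)$ and $\psi(t_w)$ vanish near the run for every closed $w$.

The factor $\phi(t_w)$ occurs only multiplied by $G_wA_w$. A closed internal node has a closed child, so $A_w=0$ near the run. Now let $w$ be a leaf. If a clock $\theta s+e$ lies in the support of $\Gamma_j$, then $s^{(j)}$ is the unique largest coordinate of $s$. So $G_w=0$ near the run unless $w$ is the addressed leaf, which is open.

The two losses thus agree near every point of the true run, and the runs coincide. ∎

**Lemma 6.** If fewer than $n_a$ keys of level $a$ are bought, for every $a$, then some child of the root is closed at the end.

*Proof.* The number of leaves at or below bought keys is at most
$$\sum_a\frac q{Q_a}\,Q_{a-1}=\sum_a\frac q{b_a}<q .$$
At most $q+1\le2q$ leaves are addressed. Since $Q\ge4q$, some leaf belongs to neither class. It stays closed, and by induction so do its non-root ancestors. ∎

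## D Proof of the Lower Bound in Theorem 1

**Step 1) Choose the random instance.** Let $g=\lfloor\ell/(8\epsilon)\rfloor$, so that $g\ge\ell/(16\epsilon)$ by (2) and $\delta\le M^{-2}$. Level $a$ receives $k_a$ *teams* of $g$ identical clients, where
$$k_a=\Big\lfloor\min\Big\{\frac1{40}\sqrt{\frac{n_am_a}{\ell}},\ \frac M{gb_a}\Big\}\Big\rfloor,\qquad k_{H+1}=0 .$$
At most $M$ clients are used, and $k_a$ is non-increasing. By (2), $k_H$ exceeds any prescribed polynomial in $H$. The fractions $\pi_a=gk_a/M$ satisfy (3) with $\pi=\min\{1,\rho\sqrt q\}$.

From now on, $i\ge1$ indexes teams and $i=0$ denotes the referee. For each key of level $a$, draw $u_w$ and all $\xi_w^i$ independently from $\mathcal N(0,I/m_a)$. The copies are $u_w^i=u_w+\xi_w^i$. Let $\Pr$ be the joint law of these vectors and of the method's run against the referee.

Let $J_a$ consist of the first $n_a$ keys bought at level $a$, or all of them if there are fewer. Ties are broken in a fixed order. For $w\in J_a$, let $Y_w=y_w/\|y_w\|$ at the query that buys $w$. For each team that has copies of the level-$a$ keys, set
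$$Z_{i,a}=\sum_{w\in J_a}\langle Y_w,\xi_w^i\rangle .$$
For $i\ge0$, let $\mathcal A_i$ be the event that $|\langle\xi_w^i,y_w\rangle|>\|y_w\|/20$ at some query, for some key $w$ that was closed just before that query.

**Step 2) Remove one team.** Let $\Pr_i$ be the law obtained when team $i$ is made idle in the method's input, while the referee is unchanged. Given all the Gaussian vectors, the referee is a fixed responder. Apply Lemma 1(b) conditionally on these vectors, and then average. Since $e^{g\epsilon}\le\delta^{-1/8}$, every event $S$ determined by the vectors and the run satisfies
$$\Pr\nolimits_i(S)\le\delta\quad\Longrightarrow\quad\Pr(S)\le2g\delta^{7/8}.\tag{6}$$

Under $\Pr_i$, nobody reads $\xi_w^i$ before $w$ is opened. Conditionally on the past, the vectors $\xi_w^i$ of closed keys are therefore still independent Gaussians. By Lemma 1(c) and (2),
$$\Pr\nolimits_i(\mathcal A_i)\le4Q(q+1)e^{-m_H/800}\le\delta .$$
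Also, membership in $J_a$ and the direction $Y_w$ are determined before $\xi_w^i$ is read. So $Z_{i,a}$ is a sum of at most $n_a$ conditionally $\mathcal N(0,1/m_a)$ increments, and
$$\Pr\nolimits_i\big(Z_{i,a}>\sqrt{2n_a\ell/m_a}\big)\le\delta .$$

There are at most $M/g$ teams, each with at most three such events. By (6), outside an event of probability $6M\delta^{7/8}\le6\delta^{3/8}$, no $\mathcal A_i$ with $i\ge1$ occurs, and
$$Z_{i,a}\le\sqrt{2n_a\ell/m_a}\quad\text{for all }i\ge1\text{ and all relevant }a.\tag{7}$$

**Step 3) Show that the referee gives true answers.** Fix $w$, and consider the run in which rule 1 is never applied to $w$. This run is independent of $\xi_w^0$. Its queries agree with the original ones up to and including the query that opens $w$. The same Gaussian union bound therefore gives $\Pr(\mathcal A_0)\le\delta$.

Suppose that no $\mathcal A_i$ with $i\ge0$ occurs. Then every key that remains closed after a query satisfies
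$$\langle u_w^i,y_w\rangle\le0.35\|y_w\|,\qquad\langle u_w,y_w\rangle\le0.3\|y_w\|.\tag{8}$$
By Lemma 5 and induction over the queries, the run coincides with the run that uses true answers and the same coins.

**Step 4) Bound the number of bought keys.** Fix $a$, and write $n=n_a$ and $m=m_a$. Exactly $k=k_a+k_{a+1}\le2k_a$ teams have copies of the level-$a$ keys. For such a key, define
$$\zeta_w=u_w-\sum_{i\ge0}\xi_w^i\ \sim\ \mathcal N\big(0,(k+2)I/m\big).$$
The covariance of $\zeta_w$ with each copy $u_w+\xi_w^i$ is $I/m-I/m=0$. The run is a function of the copies and the method's coins. Hence the vectors $\zeta_w$ are independent of the run and of one another. With probability at least $1-\delta$,
$$\sum_{w\in J_a}\langle Y_w,\zeta_w\rangle\le\sqrt{2n(k+2)\ell/m}.\tag{9}$$

Suppose that $|J_a|=n$, that $\mathcal A_0$ does not occur, and that (7) and (9) hold. Rule 1 gives $\langle Y_w,u_w^0-2\xi_w^0\rangle\ge\frac14-\frac1{10}$ for $w\in J_a$. Since $u_w^0-2\xi_w^0=\zeta_w+\sum_{i\ge1}\xi_w^i$, we obtain
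$$0.15\,n\le\big(\sqrt{k+2}+k\big)\sqrt{\frac{2n\ell}m}\le4k_a\sqrt{\frac{2n\ell}m}\le\frac{\sqrt2}{10}\,n .$$
This is a contradiction. So on these events, fewer than $n_a$ keys of level $a$ are bought.

**Step 5) Bound the gradient.** Steps 2–4 fail with probability at most $6\delta^{3/8}+(H+1)\delta$. By Lemma 1(c), the hypotheses of Lemmas 3 and 4 on the keys and copies hold with $\tau=m_H^{-1/2}+2k_H^{-1/2}$, except with probability $CQMe^{-cm_H}$. By (2) and $\delta\le M^{-2}$, the total failure probability is at most $1/2$, and $P_H\tau\le c_0/2$.

Outside the failure event, Lemma 6 gives a closed child of the root. By (8), its score at $\hat x$ is at most $0.09$, so its key is not held. Lemmas 3 and 4 then give $\|\nabla f(\hat x)\|\ge\lambda c_0/2$. Hence some fixed instance has
$$\mathbb E\|\nabla f(\hat x)\|\ge\lambda c_0/4 .$$

Finally, replace each $f_i(x)$ by $L\sigma^2f_i(x/\sigma)$, where $\sigma^2=\Delta/(100L\lambda q)$. By Lemma 2, the new losses are non-negative and $L$-smooth, and $f(0)\le\Delta$. Requests with $\gamma\le1/L$ correspond to requests with $\gamma\le1$, and gradients are multiplied by $L\sigma$. Therefore
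$$\mathcal E_q\ge c\sqrt{L\Delta\,\pi/q}=c\sqrt{L\Delta}\;\mathsf R_q(\rho).\qquad∎$$

## E Proof of the Lower Bound in Theorem 2

**Step 1) Choose the random instance.** Draw the keys as before, and let all copies, including the referee's, equal the keys. Reserve disjoint pools of $N_a=\lfloor M/b_a\rfloor$ clients. Independently in each pool $a$, activate a uniformly random subset of size
$$k_a=\Big\lfloor\min\Big\{\frac{N_a}2,\ \frac{\sqrt{n_am_aN_a}}{120\,\epsilon}\Big\}\Big\rfloor .$$
Then $k_a\ge1$, and $\pi_a=k_a/M$ satisfies (3) with $\pi=\min\{1,\rho_{\rm loc}\sqrt q\}$.

By Lemma 5, the referee always gives true answers. Its answers are averages, so it does not depend on which clients of a pool are active. We keep this referee in all the experiments below.

Fix $a$, and write $n=n_a$ and $m=m_a$. Let $\mathcal B_a$ be the event that at least $n$ keys of level $a$ are bought. Only pools $a$ and $a+1$ have copies of these keys, where pool $H+1$ is empty.

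**Step 2) Bound $\mathcal B_a$ when both pools are idle.** Let $\Pr_0$ be the law in this case. Fix $n$ distinct keys of level $a$, and a query index for each. Modify the referee so that it keeps each of these keys closed until its index, and then opens it without a test.

If the keys are bought at these indices in the original run, then the two runs coincide. In the modified run, each key is independent of the past when its query is made. So all $n$ inequalities in rule 1 hold with probability at most $e^{-nm/32}$. A union bound and (2) give
$$\Pr\nolimits_0(\mathcal B_a)\le\big(Q(q+1)e^{-m/32}\big)^n\le e^{-nm/64}.\tag{10}$$

**Step 3) Change the measure.** Condition on the keys and on the active sets of the other pools. Each client in the two pools has two possible losses, idle and active. Its messages depend only on its own loss, its own coins and the earlier messages. So, with respect to a common measure, the transcript under the active set $S$ has density
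$$\prod_{i\in S}p_i^1\prod_{i\notin S}p_i^0 ,$$
where $p_i^0$ and $p_i^1$ collect the conditional densities of client $i$'s messages. Put $\Lambda_i=p_i^1/p_i^0$. Then $\mathbb E_0\prod_{i\in S}\Lambda_i\le1$ for every $S$.

Fix the status of all clients except $i$. Let $\mu_1$ and $\mu_0$ be the probabilities of $\{\Lambda_i>e^{2\epsilon}\}$ when $i$ is active and idle, respectively. Then
$$e^{2\epsilon}\mu_0\le\mu_1\le e^\epsilon\mu_0+\delta ,$$
so both are at most $2\delta/\epsilon$. The event $\{\Lambda_i<e^{-2\epsilon}\}$ is symmetric. Hence the event $\mathcal G$ that all $\Lambda_i$ lie in $[e^{-2\epsilon},e^{2\epsilon}]$ satisfies $\Pr(\mathcal G^c)\le4M\delta/\epsilon$.

Let $\Pr_*$ be the law under which each client $i$ of pool $l\in\{a,a+1\}$ is active independently with probability $\theta_i=k_l/N_l\le1/2$. A binomial variable with $N$ trials and integer mean equals its mean with probability at least $1/(N+1)$. Therefore $\Pr\le M^2\Pr_*$.

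On $\mathcal G$, the density of $\Pr_*$ with respect to $\Pr_0$ is $X=\prod_i(1+\theta_i(\Lambda_i-1))$, and $(\Lambda_i-1)^2\le41\epsilon^2$. Thus
$$\mathbb E_0[\mathbf 1_{\mathcal G}X^2]\le\mathbb E_0\prod_i\big(1-2\theta_i+41\epsilon^2\theta_i^2+2\theta_i\Lambda_i\big)\le\prod_i\big(1+41\epsilon^2\theta_i^2\big)\le e^{nm/128}.$$
The second inequality expands the product into monomials in the $\Lambda_i$, whose coefficients are non-negative. The third uses $\epsilon^2k_l^2/N_l\le nm/120^2$ for both pools.

Apply Cauchy–Schwarz, remove the conditioning by Jensen's inequality, and use (10):
$$\Pr(\mathcal B_a)\le\frac{4M\delta}\epsilon+M^2\sqrt{e^{nm/128}\,\Pr\nolimits_0(\mathcal B_a)}\le\frac4{M\epsilon}+M^2e^{-m_H/256}.$$

**Step 4) Bound the gradient.** By (2), with probability at least $1/2$ no $\mathcal B_a$ occurs and all keys have $\|u_w\|^2\in[0.9,1.1]$. On this event, $\nabla f=\lambda\nabla F$. Lemma 6 gives a closed child of the root, whose score at $\hat x$ is at most $1/16$. Lemma 3 then gives $\|\nabla f(\hat x)\|\ge\lambda c_0$. Rescaling as in Appendix D yields
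$$\mathcal E_q^{\rm loc}\ge c\sqrt{L\Delta}\;\mathsf R_q(\rho_{\rm loc}).\qquad∎$$
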